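\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}^1}
\newcommand{\oD}{\overline{D}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{Wire networks and the breakdown of spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{spectral clustering, graph Laplacian, duplicated data, Gamma-convergence, rectifiable measure, branched transport}
\subjclass{49J45, 49Q20, 60D05, 62G35, 62H30}

\begin{document}

\begin{abstract}
This paper studies what becomes of the continuum limit of spectral clustering when a vanishing fraction of arbitrary points, for instance repeated observations, is added to a random sample. For $n$ samples in a domain of $\R^d$ and connectivity length $\veps$, we add of the order of $n\veps^{(d-1)/2}$ points. We identify the sharp upper bound for the $\Gamma$-limits of the graph Dirichlet energy in terms of the distribution of these points. It is the usual weighted Dirichlet energy reinforced by a network of one-dimensional wires, whose conductance is a constant times the square of their linear density. This gives the exact limit of the largest value that each eigenvalue of the graph Laplacian can take. In dimensions two, three and four, duplicates can be chosen so that the algorithm returns any prescribed partition, to any given accuracy. In dimensions five and higher the wires have no effect.
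\end{abstract}

\maketitle

\section{Introduction}

Spectral clustering embeds a data set in $\R^k$ by the first $k$ eigenvectors of a graph Laplacian and applies $k$-means to the result. Garc\'ia Trillos and Slep\v{c}ev \cite{GTS} proved that the procedure is consistent on random samples: eigenvalues, eigenvectors and clusters converge to those of a weighted Dirichlet energy. Rates for the spectrum have since been obtained in \cite{CGT,AV}, among other works.

The two steps of the proof in \cite{GTS} ask very different things of the data. The $k$-means step needs only convergence in the quadratic Wasserstein distance, which does not notice $o(n)$ additional points in a bounded set. The spectral step needs every point to be matched to the ground truth over a distance much shorter than the connectivity length. Moreover, the limiting energy is weighted by the \emph{square} of the density, so a small amount of concentrated mass may matter a great deal. This suggests a question. If a vanishing fraction of points is added to the sample, for example by repeating some observations, which continuum problem can the algorithm be made to solve?

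The available stability results concern other perturbations. Burago, Ivanov and Kurylev \cite{BIK19} and Divol \cite{Div} compare measures that differ by a displacement below the connectivity length and by a pointwise bounded change of mass. Ageev and Aizenbud \cite{AA} treat arbitrary small displacements of the data. Bungert and Slep\v{c}ev \cite{BS} find the limit for samples from a fixed union of manifolds of different dimensions. Attacks on clustering algorithms have been studied experimentally \cite{Big,CTP}. Here the added points are arbitrary, may depend on the sample, and may multiply the local mass by an unbounded factor. We find that they stiffen the energy only by forming one-dimensional structures, and we compute the best constant with which they can do so.

\subsection{Spectral clustering of point clouds with added points}

Let $d\ge2$ and let $D\subset\R^d$ be open, bounded and connected, with Lipschitz boundary. Let $\nu$ be a probability measure on $D$ whose density $\rho$ is continuous and positive on $\oD$. Let $X_n=\{x_1,\dots,x_n\}$ be the first $n$ terms of an i.i.d.\ sequence with law $\nu$, and let $\nu_n$ be their empirical measure. The kernel is $\eta_\veps(x)=\veps^{-d}\bm\eta(|x|/\veps)$. As in \cite{GTS}, the profile $\bm\eta\ge0$ is non-increasing, positive and continuous at $0$, and $\int_0^\infty\bm\eta(r)r^{d+1}dr<\infty$. The length $\veps=\veps_n\to0$ satisfies
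\begin{equation}\label{eps}
\veps_n\gg(\log n)^{3/4}n^{-1/2}\ \text{ if }d=2,\qquad \veps_n\gg(\log n)^{1/d}n^{-1/d}\ \text{ if }d\ge3 .
\end{equation}

We add a finite family $Y_n$ of points of $D$. Repetitions are allowed, and each member of the family is a separate vertex of $V_n=X_n\sqcup Y_n$. If every member is located at a sample point, we call $Y_n$ a \emph{family of copies}. For $u:V_n\to\R$ put
\[
\E_n(u)=\frac1{n^2\veps^2}\sum_{p,q\in V_n}\eta_\veps(p-q)\big(u(p)-u(q)\big)^2,\qquad \|u\|_n^2=\frac1n\sum_{p\in V_n}u(p)^2 .
\]
The part of $\E_n$ with $p,q\in X_n$ is denoted by $G_n$. Let $\Lambda_1(Y_n)\le\Lambda_2(Y_n)\le\cdots$ be the eigenvalues of $\E_n$ with respect to $\|\cdot\|_n$. They are the eigenvalues of the unnormalized graph Laplacian of $V_n$, multiplied by $2/(n\veps^2)$. Spectral clustering maps $V_n$ to $\R^k$ by the first $k$ orthonormal eigenvectors and returns the Voronoi cells of a minimizer of the $k$-means functional.

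We describe the added points by
\[
\mu_n=\frac1n\sum_{y\in Y_n}\delta_y,\qquad m_n=\frac1{N_n}\sum_{y\in Y_n}\delta_y,\qquad\text{where}\quad N_n=n\veps_n^{(d-1)/2}=o(n).
\]
With this normalization the part of $\E_n(u)$ with $p,q\in Y_n$ is
\begin{equation}\label{YY}
\veps^{-3}\iint\bm\eta(|p-q|/\veps)\big(u(p)-u(q)\big)^2\,dm_n(p)\,dm_n(q),
\end{equation}
which is the scaling of a one-dimensional Dirichlet energy. Integrals against $m_n$ and $\mu_n$ are read as sums over vertices.

\subsection{Description of the continuum problem}

Without added points the limit is $\sigma_\eta G$, where
\[
G(u)=\int_D|\nabla u|^2\rho^2\,dx,\qquad\sigma_\eta=\int_{\R^d}\bm\eta(|h|)h_1^2\,dh .
\]
Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $G$ in $L^2(\nu)$.

We write $|m|$ for the total mass of a measure. A \emph{wire network} is a finite measure $\theta\Hs\llcorner S$ on $\oD$, where $S$ is countably $1$-rectifiable. Every finite measure on $\oD$ splits as $m=m^r+m^s$, where $m^r=\theta\Hs\llcorner S$ is a wire network and the restriction of $m^s$ to any rectifiable curve is singular with respect to length. For Lipschitz $u$, with tangential derivative $\partial_\tau u$ along $S$, put
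\[
W_m(u)=\int_S\theta^2|\partial_\tau u|^2\,d\Hs .
\]

The conductance of the best wire of unit density is
\begin{equation}\label{ceta}
c_\eta=\sup\ \frac{(s_N-s_0)^3}{(a_0+\dots+a_N)^2}\ \min_{f_0=0,\ f_N=1}\ \sum_{i,j=0}^N\bm\eta(|s_i-s_j|)\,a_ia_j\,(f_i-f_j)^2 ,
\end{equation}
where the supremum is over $N\ge1$, real numbers $s_0<\dots<s_N$, and weights $a_i\ge0$, not all zero. We show in Lemma \ref{lem:c} that $0<c_\eta<\infty$, and that $c_\eta=2$ for $\bm\eta=\mathbf 1_{[0,1]}$.

Our continuum energy is the relaxation
\begin{equation}\label{Fm}
\F_m(u)=\inf\Big\{\liminf_{j\to\infty}\big(\sigma_\eta G(u_j)+c_\eta W_m(u_j)\big):\ u_j\text{ Lipschitz},\ u_j\to u\text{ in }L^2(\nu)\Big\}.
\end{equation}
It is a closed, densely defined quadratic form with discrete spectrum $\Lambda_1[m]\le\Lambda_2[m]\le\cdots$; see Subsection \ref{sec:wires}. Note that $\F_0=\sigma_\eta G$. A \emph{spectral clustering of $\F_m$} is obtained by pushing $\nu$ forward by the first $k$ orthonormal eigenfunctions, minimizing the $k$-means functional, and pulling back the Voronoi cells.

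\subsection{Passage from discrete to continuum}

For $u_n:V_n\to\R$ and $u\in L^2(\nu)$ we write $u_n\to u$ if the restriction of $u_n$ to $X_n$ converges to $u$ in the $TL^2$ metric of \cite{GTS16} and $\int u_n^2\,d\mu_n\to0$. All statements about $\Gamma$-convergence refer to this notion. The \emph{compactness property} says that every sequence with $\E_n(u_n)+\|u_n\|_n^2$ bounded is precompact.

We say that \emph{spectral clustering converges to that of $\F_m$} if the following hold for every $k$.
\begin{itemize}
\item[(i)] $\Lambda_k(Y_n)\to\Lambda_k[m]$.
\item[(ii)] Unit eigenvectors for $\Lambda_k(Y_n)$ are precompact, and their limits are unit eigenfunctions of $\F_m$ for $\Lambda_k[m]$.
\item[(iii)] Every weak limit point of the restrictions of $\nu_n$ to the $k$ clusters consists of the restrictions of $\nu$ to the sets of a spectral clustering of $\F_m$.
\end{itemize}

\subsection{Convergence of eigenvalues, eigenvectors and clusters}

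\begin{theorem}[Spectra and clusters with added points]\label{thm:spec}
With probability one, the following statements hold.
\begin{enumerate}
\item Largest eigenvalues: for all $k\ge1$ and $t\ge0$,
\[
\lim_{n\to\infty}\ \sup_{\#Y_n\le tN_n}\Lambda_k(Y_n)=\Lambda_k^*(t):=\max_{|m|\le t}\Lambda_k[m].
\]
The limit is the same if only families of copies are allowed.
\item Realization of networks: if $d\le4$ and $m$ is a wire network, there are families of copies with $m_n\rightharpoonup m$ for which spectral clustering converges to that of $\F_m$.
\item Consistency: if $d\le3$ and $\#Y_n=o(N_n)$, then spectral clustering converges to that of $\sigma_\eta G$. If $d=2$ and $\#Y_n=O(N_n)$, then $\liminf\Lambda_k(Y_n)\ge\sigma_\eta\lambda_k$ for all $k$.
\end{enumerate}
\end{theorem}

In the plane, therefore, $\sigma_\eta\lambda_k$ and $\Lambda_k^*(t)$ are exactly the extreme limits of the $k$-th eigenvalue when $tN_n$ points may be added. The theorem rests on the following variational result.

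\begin{theorem}[The largest $\Gamma$-limit]\label{thm:gamma}
With probability one, the following statements hold.
\begin{enumerate}
\item Let $Y_n$ be arbitrary families with $m_n\rightharpoonup m$ on $\oD$. For every $u\in L^2(\nu)$ there are $u_n\to u$ with $\limsup\E_n(u_n)\le\F_m(u)$.
\item If $d\le4$ and $m$ is a wire network, there are families of copies with $m_n\rightharpoonup m$ for which $\E_n$ $\Gamma$-converges to $\F_m$ and has the compactness property.
\end{enumerate}
\end{theorem}

\subsection{The role of the dimension}

It remains to see how much of $W_m$ survives the relaxation \eqref{Fm}. For $d\ge3$ a finite union of segments has zero capacity, and contributes nothing.

\begin{theorem}[What wires can do]\label{thm:dim}\leavevmode
\begin{enumerate}
\item If $d\le4$, then $\Lambda_2^*(t)>\sigma_\eta\lambda_2$ for every $t>0$.
\item Let $d\le4$, let $A_1,\dots,A_k$ be a Borel partition of $D$ into sets of positive measure, and let $\zeta>0$. There is a wire network $m$ such that every spectral clustering $A_1',\dots,A_k'$ of $\F_m$ satisfies $\sum_i\nu(A_i\triangle A_i')\le\zeta$ after relabeling.
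\item If $d\ge5$, then $\F_m=\sigma_\eta G$ for every finite measure $m$.
\end{enumerate}
\end{theorem}

Together with Theorem \ref{thm:spec}(2), this shows that for $d\le4$ the output of the algorithm can be dictated, to any fixed accuracy, by adding $O(N_n)$ repetitions of observations. Near the lower end of the range \eqref{eps}, $N_n$ is $n^{3/4}$, $n^{2/3}$ and $n^{5/8}$ for $d=2,3,4$, up to logarithms.

\subsection{Discussion}

For the kernel $\mathbf 1_{[0,1]}$, points spread evenly along a curve give the constant $\int_{-1}^1s^2ds=2/3$. Piles at spacing $\veps$ give $2$, and by Theorem \ref{thm:gamma} no arrangement does better. Exact duplicates are thus as harmful as arbitrary added points.

Dirichlet energies with lower-dimensional terms are classical models of thin conducting layers \cite{PS,BBS}. Optimal reinforcement of a planar membrane by a network is studied in \cite{ABGO}, with conductance linear in the mass. The quadratic law found here rewards merging. A wire that carries a current $I$ dissipates $I^2/(c_\eta\theta^2)$ per unit length. By H\"older's inequality, the least total dissipation with mass $t$ is $(\int I^{2/3}d\Hs)^3/(c_\eta t^2)$. This involves Gilbert's branched transport cost with exponent $2/3$ \cite{Gil,BCM}; the link between concave costs and trees in resistor networks is known \cite{Dur}. A self-similar tree has finite cost when its set of leaves has dimension below $3$. The leaves have positive capacity when that dimension exceeds $d-2$. The two conditions are compatible exactly when $d<5$.

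For $d\ge3$ added points can also create spurious \emph{small} eigenvalues. Suppose that $\bm\eta$ has compact support, and repeat one observation $tn\veps^{d-2}$ times. A cutoff at scale $\veps$, equal to one on all neighbors of this point, has energy $O(\veps^{d-2})$ and squared norm at least $t\veps^{d-2}$. Hence $\limsup\Lambda_2(Y_n)\le C/t$, and Theorem \ref{thm:spec}(3) fails for $d\ge4$. We do not compute the lower extreme of the eigenvalues for $d\ge3$. Nor do we treat normalized Laplacians, or more than $O(N_n)$ added points.

\subsection{Outline of the approach}

For the upper bound, the added points are divided into three groups. Near the rectifiable part of $m$ we project them on the tangent line and use \eqref{ceta}. Near the remaining part we make the test function constant wherever points accumulate. This costs little, since otherwise the accumulations would line up along a rectifiable curve. What is left has small mass, and is handled by composing the test function with a contraction of the real line.

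For the lower bound we lay nearly optimal one-dimensional configurations along finitely many arcs. The rest of the network has small mass, but it cannot be discarded, because for $d\ge3$ it provides all the contact with the bulk. We discretize it with a large safety factor.

Section \ref{sec:prelim} collects the tools. Theorems \ref{thm:gamma}, \ref{thm:spec} and \ref{thm:dim} are proved in Sections \ref{sec:gamma}, \ref{sec:spec} and \ref{sec:dim}, respectively.

\section{Preliminaries}\label{sec:prelim}

\subsection{The sample}

We use three results stated in \cite{GTS}, with the numbering of the arXiv version. The first two hold with probability one.
\begin{itemize}
\item[(P1)] (Propositions 1.12 and 2.1.) There are maps $T_n$ with $T_{n\sharp}\nu=\nu_n$ and $\|T_n-\Id\|_\infty=o(\veps_n)$. Convergence in $TL^2$ of $u_n$ to $u$ is equivalent to $u_n\circ T_n\to u$ in $L^2(\nu)$.
\item[(P2)] (Theorem 1.4 and its proof.) $G_n$ $\Gamma$-converges to $\sigma_\eta G$ in $TL^2$. Sequences with bounded norm and bounded $G_n$ are precompact. For Lipschitz $u$ we have $G_n(u)\to\sigma_\eta G(u)$.
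\item[(P3)] (Theorem 1.8 and Section 3.3.) If probability measures converge in the quadratic Wasserstein distance to one with at least $k$ points in its support, then their $k$-means minimizers are precompact and accumulate at minimizers for the limit. If the measures come from embeddings that converge in $TL^2$, the clusters converge weakly along with the minimizers.
\end{itemize}
We fix a realization for which (P1) and (P2) hold. Everything below is deterministic and applies equally along subsequences. Throughout, $n$ is large.

Fix $r_0\in(0,1]$ with $\bm\eta(r_0)>0$. Monotonicity and the moment condition give $r^{d+2}\bm\eta(r)\to0$, so
\begin{equation}\label{tail}
\omega(R):=\sup_{r\ge R}r^4\bm\eta(r)\longrightarrow0\qquad(R\to\infty).
\end{equation}
By (P1), balls centered in $D$ and cubes contained in $D$, of size a fixed multiple of $\veps$, have $\nu_n$-measure comparable to $\veps^d$. Also $\bm\eta(|T_nx-T_ny|/\veps)\le\bm\eta((|x-y|/\veps-1)_+)$, and the latter kernel has finite second moment. Changing variables by $T_n$ therefore gives, for Lipschitz $\varphi$ on $\R^d$,
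\begin{equation}\label{GnLip}
G_n(\varphi)\le C\int_{\R^d}|\nabla\varphi|^2dx+C\Lip(\varphi)^2\,\veps^{-2}\|T_n-\Id\|_\infty^2 .
\end{equation}
In the same way, if $|v(p)-v(q)|\le L(|p-q|+\veps)$ on $V_n$, then
\begin{equation}\label{cross}
\veps^{-2}\iint\eta_\veps(p-q)\big(v(p)-v(q)\big)^2d\nu_n(p)\,d\mu_n(q)\le CL^2|\mu_n| .
\end{equation}

\subsection{Wire networks}\label{sec:wires}

We use standard facts on rectifiable sets \cite[Chapter 2]{AFP}. For $m^r$-almost every $x$ there is a unit tangent $\tau$, and the measures $r^{-1}m(x+r\,\cdot)$ converge to $\theta(x)\Hs\llcorner\R\tau$ as $r\to0$. A Lipschitz function on $\R^d$ satisfies $u(x+s\tau)=u(x)+s\,\partial_\tau u(x)+o(s)$ at $m^r$-almost every $x$. Since densities add,
\begin{equation}\label{super}
W_{m+m'}\ge W_m+W_{m'},\qquad W_{am}=a^2W_m\quad(a\ge0).
\end{equation}

The relaxation of a quadratic form is a closed quadratic form \cite[Chapter 11]{DM}. Since $\F_m\ge\sigma_\eta G$, the domain of $\F_m$ embeds compactly in $L^2(\nu)$. To see that it is dense, let $u$ be $1$-Lipschitz and $A>0$. The set $u(\{\theta>A\})$ lies in an open set $O\subset\R$ of measure at most $(|m|+1)/A$. With $\psi(t)=\int_0^t\mathbf 1_{\R\setminus O}$, the function $\psi\circ u$ is within $|O|$ of $u$, and $W_m(\psi\circ u)\le A|m|$.

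\subsection{Two ways of flattening a function}

The first acts on the range of the function, and does not increase the energy of any edge.

\begin{lemma}\label{lem:range}
Let $\alpha,\alpha'$ be measures on a finite family of points, and let $\veps>0$ and $\ell\ge1$. Let $v$ satisfy $|v(p)-v(q)|\le L(|p-q|+\ell\veps)$. Let $\mathcal P$ be a set of pairs on which $\bm\eta(|p-q|/\veps)\le\omega\,(\ell+|p-q|/\veps)^{-4}$. For every $\zeta>0$ there is a $1$-Lipschitz $\psi:\R\to\R$ with $|\psi(t)-t|\le\zeta$ for all $t$, and
\[
\veps^{-3}\iint_{\mathcal P}\bm\eta(|p-q|/\veps)\big(\psi(v(p))-\psi(v(q))\big)^2d\alpha(p)\,d\alpha'(q)\le\frac{36\,\omega L^3|\alpha||\alpha'|}{\zeta}.
\]
\end{lemma}

\begin{proof}
Let $k(s)=\veps^{-1}\max\{1,|s|/(L\veps)\}^{-3/2}$, so that $\int k=6L$. Put $g(t)=\int k(v(p)-t)\,d\alpha(p)$, and define $g'$ from $\alpha'$ in the same way. The complement of $B=\{g'\le6L|\alpha'|/\zeta\}$ has measure at most $\zeta$. Set $\psi(t)=\int_0^t\mathbf 1_B$.

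For $(p,q)\in\mathcal P$ let $J$ be the interval between $v(p)$ and $v(q)$, and let $R=\ell+|p-q|/\veps\ge1$. Then $|J|\le L\veps R$, so $k(v(p)-t)\,k(v(q)-t)\ge\veps^{-2}R^{-3}$ for $t\in J$. The integrand, including the factor $\veps^{-3}$, is at most
\[
\veps^{-3}\omega R^{-4}|J|\,|J\cap B|\le\omega L\int_Bk(v(p)-t)\,k(v(q)-t)\,dt .
\]
Its integral is at most $\omega L\int_Bgg'\le\omega L\cdot6L|\alpha|\cdot6L|\alpha'|/\zeta$.
\end{proof}

The second is an infimal convolution with a degenerate length, in the spirit of the constructions in \cite{ACP}. Let $\Hs_\infty\le\Hs$ denote Hausdorff content. For a Borel set $E\subset\R^d$ with $\Hs_\infty(E)<\infty$, let $d_E(x,y)$ be the infimum of $\int_\gamma\mathbf 1_{\R^d\setminus E}\,ds$ over Lipschitz curves from $x$ to $y$. The distance to $x$ takes every value in $[0,|x-y|]$ along such a curve. Hence
\begin{equation}\label{radial}
d_E(x,y)\ge t-\Hs_\infty\big(E\cap\overline B(x,t)\big)\qquad\text{for }0<t\le|x-y| .
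\end{equation}

\begin{lemma}\label{lem:set}
Let $u$ be $1$-Lipschitz on $\R^d$, let $L\ge2$, and put $v(x)=\inf_y\,(u(y)+Ld_E(x,y))$. Call $(x,y)$ a \emph{shortcut}, of length $|x-y|$, if $Ld_E(x,y)<u(x)-u(y)$.
\begin{enumerate}
\item The function $v$ is $L$-Lipschitz and constant on each ball contained in $E$. For every rectifiable set $S$ we have $\partial_\tau v=0$ at $\Hs$-almost every point of $E\cap S$.
\item We have $v(x)=u(x)$ unless a shortcut starts at $x$. In that case $0<u(x)-v(x)\le\sup|x-y|$, the supremum being over shortcuts $(x,y)$.
\item Every shortcut satisfies $d_E(x,y)<|x-y|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{radial}, $v$ is finite, and $|v(x)-v(x')|\le Ld_E(x,x')$. This gives (1); for its last assertion, use density points of $E$ along $C^1$ curves. Statements (2) and (3) follow from $u(x)-u(y)\le|x-y|$.
\end{proof}

To bound the set where $v\ne u$ we use Vitali's covering lemma in the following form.
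\begin{itemize}
\item[(V)] For a finite measure $\alpha$, the set of $x$ such that $\alpha(\overline B(x,t))\ge t$ for some $t\in(0,r]$ is covered by balls of radii at most $5r$ whose radii sum to at most $5|\alpha|$. In particular its volume is at most $Cr^{d-1}|\alpha|$.
\end{itemize}

\subsection{The constant $c_\eta$}

\begin{lemma}\label{lem:c}
We have $0<c_\eta<\infty$. If $\bm\eta=\mathbf 1_{[0,1]}$, then $c_\eta=2$.
\end{lemma}

\begin{proof}
Two points at distance $r_0$ show that $c_\eta>0$. Let $\alpha=\sum a_i\delta_{s_i}$ with $s_0=0$ and $s_N=H$, and let $\mathcal C$ be the minimum in \eqref{ceta}. Apply Lemma \ref{lem:range} to $v(s)=s$ and all pairs, with $\veps=\ell=L=1$ and $\zeta=H/4$. Since $\psi(H)-\psi(0)\ge H/2$, we get $\mathcal C\le C|\alpha|^2/H^3$.

Now let $\bm\eta=\mathbf 1_{[0,1]}$. The choice $s_i=i$, $a_i=1$ gives $c_\eta\ge2N^2/(N+1)^2$ for all $N$. For the converse we use disjoint cuts, as in Nash-Williams' inequality \cite{NW}. Let
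\[
K(x)=(\alpha\otimes\alpha)\{(s,s'):s<x<s'\le s+1\}\le\tfrac14\,\alpha\big((x-1,x+1)\big)^2,
\]
so that $\int\sqrt K\le|\alpha|$. We may assume that $\mathcal C>0$, and then $K>0$ almost everywhere in $(0,H)$. For almost every $x$, no edge crosses two points of $(x+\mathbb Z)\cap(0,H)$. A step function with jumps proportional to $1/K$ at these points shows that $2/\mathcal C\ge\sum1/K(x+j)$. Integrating over $x\in(0,1)$ and using H\"older's inequality,
\[
\frac2{\mathcal C}\ge\int_0^H\frac{dx}{K(x)}\ge\frac{H^3}{(\int\sqrt K)^2}\ge\frac{H^3}{|\alpha|^2}.\qedhere
\]
\end{proof}

\section{Convergence of the Dirichlet energies}\label{sec:gamma}

\subsection{The limsup inequality}

\begin{proof}[Proof of Theorem \ref{thm:gamma}(1)]
By \eqref{Fm}, homogeneity and a diagonal argument, it suffices to consider a $1$-Lipschitz function $u$ on $\R^d$ with $W_m(u)<\infty$. We construct functions on $V_n$ that are uniformly close to $u$ and have energy at most $\sigma_\eta G(u)+c_\eta W_m(u)$, both up to errors that can be made arbitrarily small.

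We choose three parameters in this order: a small $\zeta>0$, a large $\ell\ge1/\zeta$, and a small $\delta>0$ with $1/\delta$ an integer. A pair of vertices is \emph{short} if its distance is at most $\zeta\ell\veps$, and \emph{long} otherwise. Constants may depend on $|m|$.

\textbf{Step 1: Splitting the added points.}
At a point $x$ with tangent $\tau$, write $y=x+s\tau+y^\perp$. Let
\[
B=\overline B(x,r),\qquad Z=\{|s|\le(1-3\delta)r,\ |y^\perp|\le\delta r\}.
\]
The $\delta r$-neighborhood $Z'$ of $Z$ lies in $B$. Cut $Z$ into closed \emph{slices} of length $\delta r$ in the variable $s$. For $m^r$-almost every $x$ and all small $r$:
\begin{itemize}
\item each slice has $m$-measure less than $(1+\zeta)\theta(x)\delta r$;
\item $m(B\setminus\operatorname{int}Z)\le4\delta\,m(B)$;
\item $|u-u(x)-s\,\partial_\tau u(x)|\le3\delta r$ on $Z'$;
\item $2r\,\theta(x)^2|\partial_\tau u(x)|^2\le\int_B(\theta|\partial_\tau u|^2+\zeta)\,dm^r$.
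\end{itemize}
The last property holds at Lebesgue points of $\theta|\partial_\tau u|^2\in L^1(m^r)$. The set $S$ has zero volume. By the Vitali--Besicovitch theorem there are finitely many disjoint balls $B_j$ of this kind, with radii $r_j\le1$ and total volume at most $\delta$, which cover $m^r$ up to mass $\delta$.

Choose a compact set $K$, disjoint from these balls, with $m^r(K)=0$ and $m^s(\oD\setminus(K\cup\bigcup B_j))\le\delta$. Let $Y^1$ consist of the added points in $\bigcup Z_j$. Let $Y^2$ consist of those within distance $d_n$ of $K$, where $d_n\to0$ so slowly that $m_n\llcorner Y^2\rightharpoonup m\llcorner K=m^s\llcorner K$. The remaining points $Y^3$ satisfy
\begin{equation}\label{Y3}
\limsup m_n(Y^3)\le C\delta .
\end{equation}

\textbf{Step 2: The non-rectifiable part.}
In a grid of side $\veps$, call a cube \emph{heavy} if its $m_n\llcorner Y^2$-measure is at least $\delta\veps$. Let $E_n$ be the union of the closed balls of radius $(\ell+\sqrt d)\veps$ about the centers $z$ of the heavy cubes. Put $\alpha_n=\veps\sum_z\delta_z$. The masses $|\alpha_n|$ are bounded, and each weak limit of $\alpha_n$ is at most $m^s/\delta$. Let $v_n^0$ be given by Lemma \ref{lem:set} with $E=E_n$ and $L=2$.

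We claim that the supremum $t_n$ of the lengths of the shortcuts tends to zero. By \eqref{radial}, all shortcuts lie in a fixed bounded set. If the claim fails, then along a subsequence there are shortcuts $(p_n,q_n)\to(p,q)$ with $p\ne q$. Join $p_n$ to $q_n$ by a curve $\gamma_n$ whose length outside $E_n$ is less than $|p_n-q_n|/2$. Following the curve, replace the part between the first and last visit to each ball by a chord. The total lengths are then bounded. Along a further subsequence, $\gamma_n$ converges uniformly to a rectifiable curve $\gamma$.

Let $\pi$ be the orthogonal projection on the line through $p$ and $q$. Let $J_n$ be the projection of the union of the balls that meet $\gamma_n$. Then $\liminf|J_n|\ge|p-q|/2$, so $\mathbf 1_{J_n}$ has a nonzero weak-$*$ limit point $f\in L^\infty(\R)$. Each ball projects on an interval of length $C_\ell\veps$. Hence
\[
f\,dt\le C_\ell\,\delta^{-1}\pi_\sharp(m^s\llcorner\gamma).
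\]
But $m^s\llcorner\gamma$ is carried by an $\Hs$-null set, whose projection is Lebesgue null. This contradiction proves the claim.

Consequently $v_n^0\to u$ uniformly, and $v_n^0=u$ on $\bigcup B_j$ for large $n$. If $(x,y)$ is a shortcut and $t=|x-y|+\veps$, then \eqref{radial} gives $\alpha_n(\overline B(x,C_\ell t))\ge t/C_\ell$. By (V), the volume of $\{v_n^0\ne u\}$ tends to zero.

A short pair in $Y^2$ with an endpoint in a heavy cube has zero increment of $v_n^0$. By \eqref{YY}, the other short pairs in $Y^2$ contribute at most
\begin{equation}\label{Y2}
\veps^{-3}\bm\eta(0)(2\ell\veps)^2\,|m_n|\cdot C_\ell\delta\veps\le C_\ell\,\delta .
\end{equation}

\textbf{Step 3: The rectifiable part.}
Fix a slice of $Z_j$, and let $\theta$ and $u'$ be the values of $\theta$ and $\partial_\tau u$ at the center of $B_j$. Divide the slice into blocks of equal length $h\in[\ell\veps,2\ell\veps]$. Write the $m_n$-measure of the $i$-th block as $\theta b_ih$. For large $n$ the mean of the $b_i$ is at most $1+\zeta$. Assign to the $i$-th block the increment
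\[
\Delta_i=\frac{c\,u'h}{b_i+\zeta},
\]
where $c$ is chosen so that the mean of $c/(b_i+\zeta)$ is one. Jensen's inequality gives $c\le1+2\zeta$.

Do this in every slice. Let $\bar f_j(s)$ be the piecewise affine function with these increments that equals the tangential linearization of $u$ at the ends of the slices and beyond the ends of $Z_j$. It is $2/\zeta$-Lipschitz and stays within $\delta r_j$ of that linearization. Put
\[
\bar v_n=v_n^0+\sum_j\chi_j\,\big(\bar f_j(s)-u\big),\qquad\chi_j=\Big(1-\frac{\dist(\cdot,Z_j)}{\delta r_j}\Big)_+ .
\]
This function is $C/\zeta$-Lipschitz. It differs from $u$ by at most $4\delta+o(1)$, and only on a set of volume at most $\delta+o(1)$. By (P2) and \eqref{GnLip},
\begin{equation}\label{bulk}
\limsup G_n(\bar v_n)^{1/2}\le(\sigma_\eta G(u))^{1/2}+C_\zeta\sqrt\delta .
\end{equation}

Let $v_n=\bar v_n$ on $V_n\setminus Y^1$. To define $v_n$ on $Y^1$, consider one block, and remove an interval of length $\zeta h$ from each end of its range of $s$. Send the coordinate $s$ of each added point of the block to the nearest point of the remaining interval. This does not increase distances, so it does not decrease weights. Let $v_n$ be the minimizing potential in \eqref{ceta} for the resulting configuration, with lengths measured in units of $\veps$. We normalize it so that its terminal values are the values of $\bar f_j$ at the ends of the block. By truncation, all its values lie between these two.

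By \eqref{YY} and \eqref{ceta}, the pairs of added points in this block contribute at most
\[
\veps^{-3}\,\frac{c_\eta(\theta b_ih)^2\Delta_i^2}{((1-2\zeta)h/\veps)^3}\le\frac{(1+2\zeta)^2}{(1-2\zeta)^3}\,c_\eta\theta^2|u'|^2h .
\]
A short pair with endpoints in different blocks lies in two adjacent end portions, and has zero increment. Summing over all blocks, the short pairs in $Y^1$ contribute at most
\begin{equation}\label{Y1}
(1+C\zeta)\,c_\eta\big(W_m(u)+\zeta|m|\big).
\end{equation}

\textbf{Step 4: The remaining pairs.}
We have $|v_n(p)-v_n(q)|\le C_\zeta(|p-q|+\ell\veps)$ on $V_n$. Since $|\mu_n|\to0$, the pairs between $X_n$ and $Y_n$ are negligible by \eqref{cross}. For large $n$, all pairs between $Y^1$ and $Y^2$ are long.

Apply Lemma \ref{lem:range} twice. First use it for the long pairs in $Y_n$, with $\omega=(1+1/\zeta)^4\omega(\zeta\ell)$. Then use it for the pairs in $Y_n\times Y^3$, with $\omega=C\ell^4$ and the bound \eqref{Y3}. The resulting function $u_n$ is within $2\zeta+4\delta+o(1)$ of $u$ on $V_n$, and no edge has gained energy. By \eqref{Y2}--\eqref{Y1},
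\begin{align*}
\limsup\E_n(u_n)\le{}&\big((\sigma_\eta G(u))^{1/2}+C_\zeta\sqrt\delta\big)^2+(1+C\zeta)\,c_\eta\big(W_m(u)+\zeta|m|\big)\\
&+C_\zeta\,\omega(\zeta\ell)+C_{\zeta,\ell}\,\delta .
\end{align*}
Let $\delta\to0$, then $\ell\to\infty$ using \eqref{tail}, and finally $\zeta\to0$.
\end{proof}

\subsection{The liminf inequality and compactness}

\begin{proposition}\label{prop:build}
Let $d\le4$, let $m$ be a wire network, and let $\zeta>0$. There are families of copies such that, for large $n$ and all $u:V_n\to\R$:
\begin{itemize}
\item[(a)] the bounded-Lipschitz distance between $m_n$ and $m$ is at most $\zeta$;
\item[(b)] there is a Lipschitz function $v$ on $\oD$ with
\[
\sigma_\eta G(v)+c_\eta W_m(v)\le(1+\zeta)\E_n(u),\qquad\|v-u\circ T_n\|_{L^2(\nu)}^2\le\zeta\big(\E_n(u)+\|u\|_n^2\big);
\]
\item[(c)] $\int u^2d\mu_n\le\zeta\big(\E_n(u)+\|u\|_n^2\big)$.
\end{itemize}
\end{proposition}

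\begin{proof}
It suffices to prove this with $O(\zeta)$ in place of $\zeta$. After $\zeta$ we choose a large $A$, and then a small $\beta$. Constants $C$ may depend on $\zeta$, but not on $A$, $\beta$, $n$ or $u$. Write $w=u\circ T_n$.

\textbf{Step 1: Reductions.}
Since $D$ is Lipschitz, there is a smooth vector field whose flow maps $\oD$ into $D$ at small positive times. Let $\Psi$ be this map at a small time, and let $D'=\Psi(D)$. Since $\Psi$ is $C^1$-close to the identity and $\rho$ is uniformly continuous,
\[
G(v\circ\Psi)\le(1+\zeta)\int_{D'}|\nabla v|^2\rho^2dx,\qquad W_m(v\circ\Psi)\le(1+\zeta)W_{\Psi_\sharp m}(v).
\]
By (P2), the functions $w$ with $\E_n(u)+\|u\|_n^2\le1$ lie within $o(1)$ of a fixed compact subset of $L^2(\nu)$. So we can also ensure that $\|w\circ\Psi-w\|^2_{L^2(\nu)}\le\zeta$ for these functions. We may therefore assume that $m$ is carried by $\overline{D'}\subset D$, and prove (b) with $G$ and the $L^2$ norm taken over $D'$. The construction takes place in a fixed compact neighborhood of $\overline{D'}$ in $D$.

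By Lebesgue differentiation and Vitali's theorem, there are finitely many disjoint compact $C^1$ arcs $\Gamma_i$, as close to $\overline{D'}$ as we wish, and constants $\theta_i>0$, such that $m'=\sum\theta_i\Hs\llcorner\Gamma_i$ is within $\beta$ of $m$ in total variation. We take the arcs so nearly straight that the arclength coordinate of $\Gamma_i$ extends to a $2$-Lipschitz function $P_i$ on $\R^d$ with the same range. Let $m''=(m-m')_+$, with density $\theta''$. Then $|m''|\le\beta$ and
\begin{equation}\label{split}
W_m\le(1+\zeta)W_{m'}+(1+1/\zeta)W_{m''}.
\end{equation}

For the bulk we use the interpolation kernel of \cite{BIK14}. Choose $r_1>0$ so small that $\bar{\bm\eta}(r)=\bm\eta(r+r_1)\mathbf 1_{r\le1/r_1}$ has $\bar\sigma:=\sigma_{\bar\eta}\ge(1-\zeta)\sigma_\eta$. The function $\xi(x)=\bar\sigma^{-1}\int_{|x|}^\infty\bar{\bm\eta}(r)r\,dr$ is Lipschitz, has compact support, and has integral one. Put $Iu=\xi_\veps*w$, where $\xi_\veps=\veps^{-d}\xi(\cdot/\veps)$. Then
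\[
\nabla Iu(x)=\frac1{\bar\sigma\veps^2}\int\bar\eta_\veps(x-y)(y-x)\big(w(y)-w(x)\big)dy .
\]
By Cauchy--Schwarz, $\bar\sigma|\nabla Iu(x)|^2\le\veps^{-2}\int\bar\eta_\veps(x-y)(w(y)-w(x))^2dy$. Since $\bar\eta_\veps(x-y)\le\eta_\veps(T_nx-T_ny)$, we obtain
\begin{equation}\label{BIK}
\sigma_\eta\int_{D'}|\nabla Iu|^2\rho^2dx\le(1+O(\zeta))\,G_n(u).
\end{equation}

\textbf{Step 2: The added points.}
Choose a configuration in \eqref{ceta} with $s_0=0$, $s_N=\ell$, $a_j>0$ and $\sum a_j=\ell$, for which the minimum is at least $(1-\zeta)c_\eta/\ell$. Cut $\Gamma_i$ into pieces of equal length $h_i$, with $h_i/(\ell\veps)\to1-\zeta$. On each piece mark the points at arclength $h_is_j/\ell$ from its start. Add $\lceil\theta_ia_j\veps N_n\rceil$ copies of the sample point nearest to the $j$-th mark. We call these sample points \emph{sites}, and those at the ends of the pieces \emph{junctions}. The corresponding part of $m_n$ converges to $m'/(1-\zeta)$.

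By (P1), each site is within $o(\veps)$ of its mark. So the $j$-th and $j'$-th sites of a piece are distinct and at distance at most $|s_j-s_{j'}|\veps$. The \emph{value} of a site is the mean of $u$ over all added vertices located there. Let $f_i$ interpolate the junction values of $\Gamma_i$ linearly in arclength. By Jensen's inequality and \eqref{YY}, the pairs of added vertices at distinct sites of a piece carry energy at least $(1-\zeta)c_\eta\theta_i^2\Delta^2/(\ell\veps)$, where $\Delta$ is the increment of $f_i$ over the piece. Different pieces use different pairs, so
\begin{equation}\label{wire}
c_\eta\sum_i\theta_i^2\int|f_i'|^2ds\le(1+O(\zeta))\big(\E_n(u)-G_n(u)\big).
\end{equation}
This remains true when further points are added, as we now do.

Take a grid of cubic cells $Q_z$ of diameter $r_0\veps/2$, indexed by their centers, and put
\[
b_z=\veps^{-(d+1)/2}\min\{m''(Q_z),\veps\},\qquad R=100(1+\ell+1/r_1).
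\]
Call $z$ \emph{heavy} if $b_z\ge1/A$ or $Q_z$ meets an arc. For each heavy $z$, add $\lceil A(1+b_z)n\veps^d\rceil$ copies of one sample point in every cell that meets $B(z,R\veps)$. Add the same number of copies of every junction in this ball. The arcs meet $O(1/\veps)$ cells, and $1+b_z\le2Ab_z$ when $b_z\ge1/A$. Hence these copies have $m_n$-measure at most $CA^2\beta+o(1)$. This proves (a), once $\beta$ is small.

\textbf{Step 3: Interpolation.}
Let $\veps^de_z$ be the part of $\E_n(u)$ carried by pairs in $B(z,2R\veps)$. Then $\sum_z\veps^de_z\le C\E_n(u)$. Suppose that two sets of vertices in this ball have at least $an\veps^d$ and $a'n\veps^d$ elements, and that all distances between them are at most $r_0\veps$. Then
\begin{equation}\label{groups}
\text{the mean of }(u(p)-u(q))^2\text{ over their product is at most }\frac{C\veps^2e_z}{aa'} .
\end{equation}
Apply this to the sample points in chains of adjacent cells. It shows that the variance of $w$ on $B(z,R\veps/2)$ is at most $C\veps^2e_z$. Therefore $|\nabla Iu|^2\le Ce_z$ on $B(z,2\veps)$, and $\|Iu-w\|^2_{L^2(D')}\le C\veps^2\E_n(u)$.

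Suppose next that a heavy cell $z_0$ lies within $8\veps$ of $z$, and put $a=A(1+b_{z_0})$. Let $\hat u(z')$ be the mean of $u$ over the added vertices in $Q_{z'}$. By \eqref{groups}, all numbers $\hat u(z')$ and all junction values in $B(z,R\veps/2)$ differ from $\hat u(z)$ by at most $C\veps\sqrt{e_z}/a$. The mean of $(w-\hat u(z))^2$ over this ball is at most $C\veps^2e_z/a$. Hence
\[
|Iu-\hat u(z)|+\veps|\nabla Iu|\le C\veps\sqrt{e_z/a}\qquad\text{on }B(z,2\veps).
\]

Let $\{\varphi_z\}$ be a partition of unity with $\varphi_z$ supported in $B(z,\veps)$ and $|\nabla\varphi_z|\le C/\veps$. Define $U=\sum_z\varphi_zU_z$, where
\[
U_z=\begin{cases}f_i\circ P_i&\text{if }\dist(z,\Gamma_i)\le3\veps,\\
\hat u(z)&\text{for all other $z$ within $5\veps$ of a heavy cell},\\
Iu&\text{for the remaining }z.\end{cases}
\]
Then $U=f_i\circ P_i$ within distance $2\veps$ of $\Gamma_i$, and $\|U-w\|_{L^2(D')}^2\le C\veps^2\E_n(u)$. Let $g_z$ be the Lipschitz constant of $U$ on $B(z,2\veps)$. The preceding estimates give
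\begin{equation}\label{gz}
g_z^2\le Ce_z,\qquad b_z^2g_z^2\le\frac{Ce_z}{A^2},\qquad g_z^2\le\frac{Ce_z}A\ \text{ unless }U=Iu\text{ on }Q_z .
\end{equation}
The middle bound follows from the first if $b_z<1/A$. If $b_z\ge1/A$, then $z$ is heavy and $Iu$ does not enter the definition of $U$ on $B(z,2\veps)$. In that case $g_z\le C\sqrt{e_z}/(A(1+b_z))$.

\textbf{Step 4: Structure below the scale $\veps$.}
The number $m''(Q_z)$ does not control the integral of $(\theta'')^2$ over $Q_z$, so we flatten $U$ where $\theta''$ is large. Call $z$ \emph{saturated} if $m''(Q_z)>\veps$. Let
\[
E=\bigcup_{z\text{ not saturated}}\{x\in Q_z:\theta''(x)>A\,m''(Q_z)/\veps\}.
\]
Then $\Hs(E\cap Q_z)\le\veps/A$ for every cell. Cut any curve at its successive exits from balls of radius $\veps$, and apply \eqref{radial} to each part. This gives
\[
d_E(x,y)\ge(1-C/A)|x-y|-C\veps/A .
\]

Apply Lemma \ref{lem:set} with $L=2$ to each coordinate function. All shortcuts have length at most $C\veps/A$. We obtain a $C$-Lipschitz map $\Phi$ with $|\Phi-\Id|\le\veps$ and $\partial_\tau\Phi=0$ almost everywhere on $E$. Let $\Omega=\{\Phi\ne\Id\}$. By \eqref{radial} and (V), applied to the restriction of $2\Hs$ to $E\cap B(z,2\veps)$, the set $\Omega\cap Q_z$ is covered by balls whose radii sum to at most $C\veps/A$. Thus $\Omega$ occupies a fraction at most $C/A$ of the volume of each cell, and of the length of each piece of $\Gamma_i$.

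Put $V=U\circ\Phi$. It equals $U$ outside $\Omega$ and is $Cg_z$-Lipschitz on $Q_z$. By \eqref{BIK} and \eqref{gz},
\begin{equation}\label{V1}
\sigma_\eta\int_{D'}|\nabla V|^2\rho^2dx\le(1+O(\zeta))\,G_n(u)+\frac CA\,\E_n(u).
\end{equation}
On $\Gamma_i$ we have $V=f_i\circ P_i\circ\Phi$. So on each piece, $|\partial_\tau V|$ is at most $C$ times the largest slope of $f_i$ on a bounded number of neighboring pieces. Hence
\begin{equation}\label{V2}
W_{m'}(V)\le\Big(1+\frac CA\Big)\sum_i\theta_i^2\int|f_i'|^2ds .
\end{equation}
If $z$ is not saturated, then $\partial_\tau V=0$ almost everywhere on $E\cap Q_z$, and
\begin{equation}\label{V3}
\int_{Q_z}(\theta'')^2|\partial_\tau V|^2d\Hs\le CA\,g_z^2\,\frac{m''(Q_z)^2}\veps=CA\,b_z^2g_z^2\,\veps^d\le\frac CA\,\veps^de_z .
\end{equation}

There are at most $\beta/\veps$ saturated cells, and they satisfy $\veps g_z^2\le C\veps^de_z$ by \eqref{gz}. By Cauchy--Schwarz, the union $O$ of their images under $V$ has measure at most $C(\beta\E_n(u))^{1/2}$. Let $v=\psi\circ V$ with $\psi(t)=\int_0^t\mathbf 1_{\R\setminus O}$. Then $v$ is constant on each saturated cell, $|v-V|\le|O|$, and \eqref{V1}--\eqref{V3} hold for $v$. Combining these with \eqref{split} and \eqref{wire} proves (b), for large $A$ and then small $\beta$.

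\textbf{Step 5: Compactness.}
Now all parameters are fixed, and constants may depend on them. Every cell satisfies $m_n(Q_z)\le C\veps$. Every weak limit of $m_n$ is at most $C(m'+m'')$, and so has no atoms. Let $a_n(x)=\mu_n(Q_z)/|Q_z|$ for $x\in Q_z$, so that $a_n\le C\veps^{-(d-1)/2}$. Compare $u$ at an added point first with its mean over the sample points of the same cell, and then with $Iu$. This gives
\[
\int u^2d\mu_n\le C\veps^2\big(1+\|a_n\|_\infty\big)\E_n(u)+C\int a_n\,(Iu)^2dx .
\]
The coefficient of the first term tends to zero because $d\le4$.

Let $\mathcal G$ be the kernel of $(1-\Delta)^{-1}$ on $\R^d$. Schur's test gives $\int a_nf^2\le\|\mathcal G*a_n\|_\infty\|f\|_{H^1}^2$. We apply this to $Iu$ multiplied by a fixed cutoff, for which $\|f\|_{H^1}^2\le C(\E_n(u)+\|u\|_n^2)$. For $d\le4$ we have $\mathcal G(x)\le C|x|^{-d/2}$. Thus, for each fixed $r>0$,
\[
\mathcal G*a_n(x)\le C\Big(\|a_n\|_\infty\int_{B(x,r)}a_n\Big)^{1/2}+Cr^{-d/2}|\mu_n|\le C\,m_n(B(x,2r))^{1/2}+o(1).
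\]
Letting $n\to\infty$ and then $r\to0$ shows that $\|\mathcal G*a_n\|_\infty\to0$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gamma}(2)]
Apply Proposition \ref{prop:build} with $\zeta=\zeta_n\to0$ sufficiently slowly. By (a), $m_n\rightharpoonup m$, so part (1) gives the limsup inequality. If $u_n\to u$ with bounded energy, the functions $v_n$ in (b) converge to $u$ in $L^2(\nu)$. Hence $\liminf\E_n(u_n)\ge\F_m(u)$ by \eqref{Fm}. The compactness property follows from (c) and (P2).
\end{proof}

\section{Convergence of the spectra and of the clusters}\label{sec:spec}

\subsection{Upper bound for the eigenvalues}

We first show that
\begin{equation}\label{upper}
m_n\rightharpoonup m\quad\Longrightarrow\quad\limsup\Lambda_k(Y_n)\le\Lambda_k[m].
\end{equation}
For $f\in L^2(\nu)$, let $J_nf$ vanish on $Y_n$ and equal the $\nu$-mean of $f$ over $T_n^{-1}(x_i)$ at $x_i$. The map $J_n$ is a linear contraction, and $J_nf\to f$. For $L>0$ let
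\[
q_n(f)=\min_v\big(\E_n(v)+L\|v-J_nf\|_n^2\big).
\]
The minimizer $R_nf$ is linear in $f$, and $q_n$ is a nonnegative quadratic form bounded by $L\|f\|^2$. Theorem \ref{thm:gamma}(1) gives $\limsup q_n(f)\le\F_m(f)$.

By equicontinuity, $q_n\le\Lambda_k[m]+o(1)$ uniformly on the unit sphere of the span of the first $k$ eigenfunctions of $\F_m$. On this sphere,
\[
\E_n(R_nf)\le\Lambda_k[m]+o(1),\qquad\|R_nf\|_n\ge1-(\Lambda_k[m]/L)^{1/2}-o(1).
\]
The min-max principle, followed by $L\to\infty$, proves \eqref{upper}.

\subsection{Realization of networks and extremal values}\label{sec:real}

\begin{proof}[Proof of Theorem \ref{thm:spec}(2)]
Take the families of Theorem \ref{thm:gamma}(2). We argue as in \cite[Section 3]{GTS}. By \eqref{upper} and compactness, any subsequence has a further subsequence along which $\Lambda_i(Y_n)\to\Lambda_i\le\Lambda_i[m]$ for $i\le k$, and the first $k$ orthonormal eigenvectors converge to orthonormal functions $u_1,\dots,u_k$. The liminf inequality gives $\F_m(\sum c_iu_i)\le\sum c_i^2\Lambda_i$. By the min-max principle, $\Lambda_i=\Lambda_i[m]$. By induction on $i$, each $u_i$ is then an eigenfunction for $\Lambda_i[m]$.

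The empirical measures of the embedded vertices converge in the Wasserstein distance to $(u_1,\dots,u_k)_\sharp\nu$, since the added vertices carry vanishing mass and vanishing second moment. The support of the limit has at least $k$ points, because the $u_i$ are linearly independent. Convergence of the clusters follows from (P3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}(1)]
Choose families with $\#Y_n\le tN_n$ that realize the upper limit of the supremum along a subsequence, and assume that $m_n\rightharpoonup\bar m$. Then $|\bar m|\le t$, and by \eqref{upper} the upper limit is at most $\Lambda_k[\bar m]$.

Conversely, let $d\le4$, $t>0$ and $|m|\le t$. Apply part (2) to $(1-\zeta)m^r$. The resulting families of copies have at most $tN_n$ members for large $n$. By \eqref{super}, their $k$-th eigenvalue has limit at least $(1-\zeta)^2\Lambda_k[m]$. So the lower limit of the supremum is at least $\Lambda_k[m]$. If $t=0$ or $d\ge5$, the same holds with $Y_n$ empty, by (P2) and Theorem \ref{thm:dim}(3). Hence the limit exists, and $\bar m$ attains the maximum.
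\end{proof}

\subsection{Consistency with fewer added points}

\begin{lemma}\label{lem:deloc}
Let $\kappa=\veps^{d-2}$ if $d\ge3$, and $\kappa=1/|\log\veps|$ if $d=2$. For all $Y_n$ and $u$,
\[
\int u^2d\mu_n\le C\big(\veps^2+|\mu_n|/\kappa\big)\big(\E_n(u)+\|u\|_n^2\big).
\]
\end{lemma}

\begin{proof}
Put $r=r_0\veps/4$. For $x\in D$ let $\bar u(x)$ be the mean of $u$ over the sample points in $B(x,r)$. Let $\veps^dg(x)^2$ be the part of $G_n(u)$ carried by pairs in $B(x,2r)$. Then $\int_D(g^2+\bar u^2)\le C(G_n(u)+\|u\|_n^2)$. By Jensen's inequality, $\int(u-\bar u)^2d\mu_n\le C\veps^2\E_n(u)$, and $|\bar u(x)-\bar u(x')|\le C\veps g(x)$ whenever $|x-x'|\le r$.

Each $y\in D$ is the vertex of a cone in $D$ of fixed height and aperture. For a direction $e$ of this cone and $s\in[r/2,r]$, consider the points $y_j=y+(s+jr/2)e$ that lie in the cone. Their number is comparable to $1/\veps$, so $|\bar u(y)|\le C\veps\sum_j(g+|\bar u|)(y_j)$. Averaging over $s$ and $e$ gives
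\[
|\bar u(y)|\le C\int_{D\setminus B(y,r/2)}\frac{g(x)+|\bar u(x)|}{|x-y|^{d-1}}\,dx .
\]
By Cauchy--Schwarz, $\bar u(y)^2\le C\kappa^{-1}(G_n(u)+\|u\|_n^2)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}(3)]
In both cases $|\mu_n|=o(\kappa)$, so Lemma \ref{lem:deloc} and (P2) give the compactness property. Since $\E_n\ge G_n$, the liminf inequality holds with $\sigma_\eta G$. As in Subsection \ref{sec:real}, this implies $\liminf\Lambda_k(Y_n)\ge\sigma_\eta\lambda_k$. If $\#Y_n=o(N_n)$, then $m_n\rightharpoonup0$, and the proof of part (2) applies with $m=0$.
\end{proof}

\section{What wires can do}\label{sec:dim}

\subsection{Dimensions two, three and four}

A \emph{pair} in an open set consists of two closed dyadic cubes of equal size that lie in the set and share a face. We write $u_P$ for the Lebesgue mean of $u$ over $P$. If $u_P=u_{P'}$ for all pairs in a connected open set, then $u$ is constant there.

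\begin{lemma}\label{lem:tree}
Let $d\le4$, let $(P,P')$ be a pair in $D$, and let $\delta>0$. There are a wire network $m$ carried by $P\cup P'$ and a constant $M$ such that, for all Lipschitz $u$,
\[
(u_P-u_{P'})^2\le\delta\,G(u)+M\,W_m(u).
\]
\end{lemma}

\begin{proof}
Let $q=2^{d-2}+1$, so that $2^{d-2}<q<8$, and fix an integer $p$. Select all dyadic subcubes of $P$ up to generation $p$. From then on, select $q$ children of each selected cube. Let $n_i$ be the number of selected cubes of generation $i$, so that $n_i=2^{dp}q^{i-p}$ for $i\ge p$. Join the center of each of them to the center of its parent by a segment of density $n_i^{-2/3}$. The total mass is at most $C\sum_i2^{-i}n_i^{1/3}$, which is finite because $q<8$. Do the same in $P'$, and join the centers of $P$ and $P'$ by a segment of density one. Let $m$ be the sum of all these measures.

Let $c_i$ be the mean of $u$ over the centers of the selected cubes of generation $i$ in $P$. Let $W_i$ be the wire energy of $u$ on the segments that join them to their parents. Cauchy--Schwarz gives $|c_i-c_{i-1}|\le C(2^{-i}n_i^{1/3}W_i)^{1/2}$. By \eqref{super},
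\[
\sum_i|c_i-c_{i-1}|\le C_p\,W_m(u)^{1/2}.
\]
Let $\bar c_i$ be the mean of $u$ over the union of the same cubes. Then $\bar c_p=u_P$, and $\bar c_i-c_i\to0$. By Poincar\'e's inequality in each selected cube, and because $q>2^{d-2}$,
\[
\sum_{i\ge p}|\bar c_{i+1}-\bar c_i|\le C\sum_{i\ge p}\Big(\frac{2^{i(d-2)}}{n_i}\Big)^{1/2}G(u)^{1/2}\le C\,2^{-p}G(u)^{1/2}.
\]
Thus $u_P$ differs from the value of $u$ at the center of $P$ by at most $C2^{-p}G(u)^{1/2}+C_pW_m(u)^{1/2}$. The same holds for $P'$, and the values at the two centers differ by at most $CW_m(u)^{1/2}$. It remains to take $p$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}(1)]
The eigenspace of $G$ for $\lambda_2$ is finite-dimensional and contains no nonzero constant. So there are finitely many pairs and $c>0$ such that $\max_l(u_{P_l}-u_{P_l'})^2\ge c$ for all its unit vectors. Apply Lemma \ref{lem:tree} to these pairs with $\delta<c/\lambda_2$. Let $m$ be a positive multiple of the sum of the resulting networks, with $|m|\le t$.

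Suppose that $\Lambda_2[m]\le\sigma_\eta\lambda_2$, and let $u$ be a corresponding unit eigenfunction of mean zero. Since $\F_m\ge\sigma_\eta G$, it is an eigenfunction of $G$ for $\lambda_2$. A sequence $u_j$ that attains the infimum in \eqref{Fm} then satisfies $G(u_j)\to\lambda_2$ and $W_m(u_j)\to0$. Lemma \ref{lem:tree} gives $c\le\delta\lambda_2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}(2)]
It suffices to find a sequence of networks for which the distance from each $\mathbf 1_{A_i}$ to the span of the first $k$ eigenfunctions tends to zero. Indeed, a change of orthonormal basis in this span does not affect $k$-means. A suitable basis converges to $(\nu(A_i)^{-1/2}\mathbf 1_{A_i})_{i\le k}$, so the embedded measures converge to a measure with exactly $k$ atoms. By (P3) the centers converge to these atoms, and hence the clusters converge in measure to the $A_i$.

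\textbf{Step 1: Connected clusters.}
Approximate each $A_i$ in measure by a finite union of closed balls in $D$, all the balls being disjoint. Fix also disjoint closed balls $B^1,\dots,B^k$ in $D$. Since $D$ is connected and $d\ge2$, there is a compactly supported diffeomorphism of $D$ that carries the balls with label $i$ into the interior of $B^i$. To construct it, first shrink the balls and then move their centers. For $i\ge2$ let $\Omega_i$ be the preimage of the interior of $B^i$, and let $\Omega_1=D\setminus\bigcup_{i\ge2}\overline\Omega_i$. These sets are connected, have smooth boundaries inside $D$, and approximate the $A_i$ as closely as we wish. So we may assume that $A_i=\Omega_i$ up to null sets.

\textbf{Step 2: A spectral gap.}
For small $s>0$ let $U_i=\Omega_i$ for $i\ge2$, and let $U_1$ be the set of points of $D$ at distance greater than $s$ from $\bigcup_{i\ge2}\Omega_i$. All the $U_i$ are connected. Put
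\[
f_i=\big(1-\dist(\cdot,\Omega_i)/s\big)_+\quad(i\ge2),\qquad f_1=1-\sum_{i\ge2}f_i .
\]
These functions are locally constant on $U=\bigcup U_i$. They satisfy $G(f_i)\le C/s$ and $\|f_i-\mathbf 1_{A_i}\|^2\le Cs$. Integration along normals in the collars shows that
\begin{equation}\label{collar}
\sigma_\eta G(u)\ge2cs^{-2}\|u\|^2\qquad\text{if }u\in H^1(D)\text{ vanishes on }U,
\end{equation}
where $c>0$ is independent of $s$ and the norms are those of $L^2(\nu)$.

Enumerate the pairs $(P_l,P_l')$ in $U$. By Lemma \ref{lem:tree} and \eqref{super}, for each $j$ there is a wire network $m^j$, compactly supported in $U$, with
\[
(u_{P_l}-u_{P_l'})^2\le\F_{m^j}(u)/j\qquad\text{for all }l\le j\text{ and all }u .
\]
The inequality passes from Lipschitz functions to the relaxation because its left side is continuous in $L^2$.

We claim that $\Lambda_{k+1}[m^j]>cs^{-2}$ for some $j$. Suppose not, and fix one cube in each $U_i$. The span of the first $k+1$ eigenfunctions of $\F_{m^j}$ contains a unit vector $u_j$ with mean zero on these $k$ cubes. It satisfies $\sigma_\eta G(u_j)\le\F_{m^j}(u_j)\le cs^{-2}$. A subsequence converges in $L^2$ to a unit vector $u$ with $\sigma_\eta G(u)\le cs^{-2}$. This limit is constant on each $U_i$, and so it vanishes on $U$. That contradicts \eqref{collar}.

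For such a $j$ we have $\F_{m^j}(f_i)\le\sigma_\eta G(f_i)\le C/s$. The squared distance from $f_i$ to the span of the first $k$ eigenfunctions is therefore at most $(C/s)/(cs^{-2})=O(s)$. Letting $s\to0$ completes the proof.
\end{proof}

\subsection{Dimensions five and higher}

\begin{proof}[Proof of Theorem \ref{thm:dim}(3)]
By density, lower semicontinuity and homogeneity, it suffices to prove $\F_m(u)\le\sigma_\eta G(u)$ for $u\in C_c^\infty(\R^d)$ with Lipschitz constant and oscillation at most one. We average over many scales, as in the usual proof that points of the plane have zero capacity.

Let $r_j=2^{-j}$ and $E_j=\{x\in S:\theta(x)>r_j^2\}$. Let $v_j$ be given by Lemma \ref{lem:set} with $E=E_j$ and $L=2/r_j$, and let $\Omega_j=\{v_j\ne u\}$. Note that $|v_j-u|\le1$. If $(x,y)$ is a shortcut and $t=\min\{r_j,|x-y|\}$, then
\[
d_{E_j}(x,y)<\tfrac12r_j\min\{1,|x-y|\}\le t/2 .
\]
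By \eqref{radial}, $\Hs(E_j\cap\overline B(x,t))\ge t/2$. So (V) gives $|\Omega_j|\le Cr_j^{d-1}\Hs(E_j)$. Since $d\ge5$,
\begin{equation}\label{five}
\sum_{j\ge1}r_j^{-2}|\Omega_j|\le C\sum_{j\ge1}r_j^2\,\Hs(\{\theta>r_j^2\})\le C|m| .
\end{equation}

Put $v=J^{-1}\sum_{j=1}^Jv_j$. A sum of distinct powers of two is at most twice its largest term. Hence \eqref{five} gives
\[
\int|\nabla(v-u)|^2dx\le\frac C{J^2}\int\Big(\sum_{j=1}^Jr_j^{-1}\mathbf 1_{\Omega_j}\Big)^2dx\le\frac{C|m|}{J^2}.
\]
It also gives $\|v-u\|_{L^2}\le J^{-1}\sum_j|\Omega_j|^{1/2}\le C|m|^{1/2}/J$. Finally, $\partial_\tau v_j=0$ almost everywhere on $E_j$. Thus, almost everywhere on $\{\theta>0\}$,
\[
|\partial_\tau v|\le\frac2J\sum_{j:\ r_j^2\ge\theta}r_j^{-1}\le\frac4{J\sqrt\theta},
\]
and so $W_m(v)\le16|m|/J^2$. Letting $J\to\infty$ proves that $\F_m(u)\le\sigma_\eta G(u)$.
\end{proof}

\end{document}
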